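# An Optimal Seventh-Order Newton-Type Method for Nonlinear Systems with Lipschitz Jacobian, and the Maximal Order for Every Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Li obtained order six for sufficiently differentiable nonlinear systems from three function values, two Jacobian matrices and one LU decomposition per iteration. We present a method with the same numbers of evaluations and decompositions, and six linear solves instead of five. At a nonsingular zero it has order seven if the Jacobian is merely Lipschitz continuous, and order $1+3\theta+3\theta^2$ if the Jacobian is Hölder continuous with exponent $\theta\in(0,1]$. In every dimension, no deterministic method without memory that uses as many evaluations has a higher order on these classes. More generally, we determine the supremum of the orders of such methods on each Hölder class, for every dimension $m$ and every budget of $n$ function values and $k$ Jacobians. For $m\ge n$ and $k\ge1$, it is attained with a single LU decomposition.

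**Keywords:** nonlinear systems; iterative method; maximal order; Hölder continuous Jacobian; computational efficiency

**MSC:** 65H10; 65Y20

## 1. Introduction

Let $F:D\subset\mathbb R^m\to\mathbb R^m$ be continuously differentiable on an open set $D$. We wish to approximate a zero $\alpha$ at which $F'(\alpha)$ is nonsingular. Newton's method

$$x^+=x-F'(x)^{-1}F(x)\tag{1}$$

has order $1+\theta$ as soon as

$$\|F'(\alpha)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|^\theta\tag{2}$$

near $\alpha$, where $L>0$ and $0<\theta\le1$ [1,2]. We write $\mathcal H_\theta$ for the class of all such problems, with $L$ arbitrary. The Lipschitz class $\mathcal H_1$ is the classical setting of Newton's method.

Traub [3] and Shamanskii [4] reuse one factored Jacobian for $n$ steps, which gives order $n+1$ on $\mathcal H_1$. Later methods evaluate a second Jacobian without factoring it. Extending a fourth-order method of Cordero et al. [5], Wang and Li [6] proposed the following scheme, where $A=F'(x)$:

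$$\begin{cases}y=x-A^{-1}F(x),\\ z=y-(2I-A^{-1}F'(y))A^{-1}F(y),\\ x^+=z-(2I-A^{-1}F'(y))A^{-1}F(z).\end{cases}\tag{3}$$

We call it M6, as they do. Their main theorem gives order six for sufficiently differentiable $F$.

More is possible for very smooth $F$. The Jarratt-type method of Montazeri et al. [7] has order six with two function values and two Jacobians, and repeating its last step gives order eight. Sharma and Kumar [8] study related multi-step schemes. These orders come from Taylor expansions involving higher derivatives. Convergence theorems for sixth-order methods under conditions on $F'$ alone were given by Argyros and coauthors [9,10].

On the side of upper bounds, Colbrook [11] proved the Kung–Traub conjecture [12]. Castro Marín [13] proved the bound $2^{n+k-1}$ for systems with $n$ function values and $k$ Jacobians. For $(n,k)=(3,2)$ this is 16, and he lowers it to 12 when every Jacobian is paired with a function value at the same point. These results use analytic test functions and do not identify the maximal order under (2).

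The purpose of this paper is to find that order and to construct methods that reach it. The results are as follows.

- Moving the second Jacobian in (3), and adding one linear solve, gives order seven on $\mathcal H_1$ and order $1+3\theta+3\theta^2$ on $\mathcal H_\theta$ (Theorem 1).
- For all $m,n,k,\theta$, an explicit recursion gives the supremum of the orders on $\mathcal H_\theta$ of deterministic methods without memory (Theorems 2 and 3).
- For $(n,k)=(3,2)$, the new method is optimal on $\mathcal H_\theta$ in every dimension. The eighth-order method just mentioned has order at most six on $\mathcal H_1$ (Theorem 4).

Several ingredients have precedents. King [14] and Werner [15] combine a function value with a derivative taken at a point predicted from it. Bounding the order by perturbations that preserve all computed data goes back to Brent, Winograd and Wolfe [16] and Woźniakowski [17]. The passage from such perturbations to one fixed test function is also made in [13]. Jang and Ryu [18] use locally flat functions to hide information from derivative evaluations. In small dimensions we use the multivariate secant method [19–21].

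Section 2 presents the new method. Section 3 determines the maximal order. Section 4 compares computational costs, Section 5 gives examples, and Section 6 concludes.

## 2. The New Method and Its Convergence Analysis

With $A=F'(x)$, consider the scheme

$$\begin{cases}y=x-A^{-1}F(x),\\ z=y-A^{-1}F(y),\qquad T=I-A^{-1}F'(z),\\ w=y-(I+T)A^{-1}F(y),\\ x^+=w-(I+T+T^2)A^{-1}F(w).\end{cases}\tag{4}$$

We call it M7. It evaluates $F$ at $x,y,w$ and $F'$ at $x,z$. Below, $U(a,r)$ is the closed ball with center $a$ and radius $r$.

**Theorem 1.** *Let $F(\alpha)=0$, let $F'(\alpha)$ be nonsingular, and let (2) hold in some norm on $U(\alpha,r)\subset D$, where $r>0$. For $x^{(0)}$ close enough to $\alpha$, the iterates $x^{(j)}$ of M7 converge to $\alpha$ with order at least $1+3\theta+3\theta^2$. If $\theta=1$, it suffices that $\|x^{(0)}-\alpha\|\le\min\{r,1/(4L)\}$, and then*

$$\|x^{(j+1)}-\alpha\|\le 11L^6\|x^{(j)}-\alpha\|^7,\qquad j\ge0.\tag{5}$$

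**Proof.** The iterates do not change if $F$ is replaced by $F'(\alpha)^{-1}F$, so assume $F'(\alpha)=I$. Multiplying the norm by $L^{1/\theta}$, we may also assume $L=1$. Write $e_u=\|u-\alpha\|$ and $e=e_x$. For $e<1$, the Banach lemma gives $\|A^{-1}\|\le\beta:=1/(1-e^\theta)$.

Since $F(u)=\int_0^1F'(\alpha+s(u-\alpha))(u-\alpha)\,ds$, for $u,v\in U(\alpha,r)$ we have

$$\|F(u)-F'(v)(u-\alpha)\|\le\Big(e_v^\theta+\frac{e_u^\theta}{1+\theta}\Big)e_u.\tag{6}$$

When $v=u$, the left side is at most $e_u^{1+\theta}/(1+\theta)$.

Put $B=F'(z)$. The third line of (4) is equivalent to $w=z-A^{-1}[F(y)+B(z-y)]$. Also, $(I+T+T^2)A^{-1}B=I-T^3$. Hence

$$\begin{aligned}w-\alpha&=T(z-\alpha)-A^{-1}[F(y)-B(y-\alpha)],\\ x^+-\alpha&=T^3(w-\alpha)-(I+T+T^2)A^{-1}[F(w)-B(w-\alpha)].\end{aligned}\tag{7}$$

Let $\tau=\|T\|$. As long as the points lie in $U(\alpha,r)$, (6) and (7) give

$$\begin{gathered}e_y\le\frac{\beta e^{1+\theta}}{1+\theta},\qquad e_z\le\beta\Big(e^\theta+\frac{e_y^\theta}{1+\theta}\Big)e_y,\qquad \tau\le\beta(e^\theta+e_z^\theta),\\ e_w\le\tau e_z+\beta\Big(e_z^\theta+\frac{e_y^\theta}{1+\theta}\Big)e_y,\\ e_{x^+}\le\Big[\tau^3+(1+\tau+\tau^2)\beta\Big(e_z^\theta+\frac{e_w^\theta}{1+\theta}\Big)\Big]e_w.\end{gathered}\tag{8}$$

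For small $e$ we obtain, in turn, $e_y=O(e^{1+\theta})$, $e_z=O(e^{1+2\theta})$ and $\tau=O(e^\theta)$. Since $1+3\theta\ge(1+\theta)^2$, we get $e_w=O(e^{(1+\theta)^2})$. In particular, each new point stays in the ball. Since $3\theta\ge\theta(1+2\theta)$, the last bracket in (8) is $O(e^{\theta(1+2\theta)})$. Thus $e_{x^+}=O(e^{1+3\theta+3\theta^2})$.

Now let $\theta=1$ and $e\le1/4$, so that $\beta\le4/3$. Then (8) gives successively

$$e_y\le\tfrac23e^2,\qquad e_z\le e^3,\qquad\tau\le\tfrac{17}{12}e,\qquad e_w\le\big(\tfrac{17}{12}+\tfrac{14}{27}\big)e^4\le2e^4.$$

All these points lie in $U(\alpha,e)$. Moreover, $\tau^3\le3e^3$ and $1+\tau+\tau^2\le3/2$. Therefore

$$e_{x^+}\le\big(3+\tfrac32\cdot\tfrac43\cdot\tfrac54\big)e^3\cdot2e^4=11e^7\le\tfrac{11}{4096}e.$$

Induction gives convergence and (5). ∎

The matrix $T$ is never formed. Each product $Td=d-A^{-1}(F'(z)d)$ costs one matrix-vector multiplication and one solve. Method (4) is carried out as

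$$\begin{cases}Ad_0=F(x),\quad y=x-d_0,\\ Ad_1=F(y),\quad z=y-d_1,\quad w=z-Td_1,\\ Ad_2=F(w),\quad d_3=Td_2,\quad x^+=w-d_2-d_3-Td_3.\end{cases}\tag{9}$$

One iteration thus needs one LU decomposition, six solves and three matrix-vector multiplications.

## 3. The Maximal Order of Convergence

Fix $m\ge1$, $n\ge1$, $k\ge0$ and $\theta\in(0,1]$, and put $N=n+k$. The order does not depend on the norm, so we use the Euclidean norm.

A *method with budget $(n,k)$* receives a point $x$, evaluates $F$ at $n$ nodes and $F'$ at $k$ nodes, and returns a point $\Phi_F(x)$. Each node, the type of each evaluation and the output are arbitrary functions of $x$ and the earlier answers. The method is thus deterministic and without memory, but its rules need not be continuous. Where a formula breaks down, we assign it an arbitrary value. A method that uses fewer evaluations is padded with unused ones.

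The method has *order $p$ on $\mathcal H_\theta$* if, for each problem in $\mathcal H_\theta$, its nodes lie in $D$ for $x$ near $\alpha$, and

$$\|\Phi_F(x)-\alpha\|=O(\|x-\alpha\|^p)\qquad(x\to\alpha).$$

The constant may depend on the problem.

The *pattern* of a run is the word $\sigma\in\{\mathsf V,\mathsf J\}^N$ that records whether each evaluation is a function value or a Jacobian. We attach exponents $p_1,\dots,p_{N+1}$ to $\sigma$. For $t=0,\dots,N$, consider the first $t$ positions and define:

- $f_t$ as the largest $p_i$ over the $\mathsf V$-positions;
- $g_t$ as the largest $p_i$ over the $\mathsf J$-positions and over all $\mathsf V$-positions except the last $m$.

An empty maximum is zero. Then set

$$p_{t+1}=\max\{1,\ f_t+\theta\min(f_t,g_t)\}.\tag{10}$$

Both index sets grow with $t$, so $f_t$, $g_t$ and $p_t$ are nondecreasing. If $\min(f_t,g_t)=0$, then $p_1=\dots=p_{t+1}=1$. We write

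$$p(\sigma)=p_{N+1},\qquad P_m(n,k)=\max_\sigma p(\sigma),$$

where $\sigma$ runs over the words with $n$ letters $\mathsf V$ and $k$ letters $\mathsf J$.

**Theorem 2.** *The supremum of the orders on $\mathcal H_\theta$ of the methods with budget $(n,k)$ in $\mathbb R^m$ is $P_m(n,k)$. More precisely:*

1. *Suppose that $p(\sigma)\le P$ for every pattern that a method can follow. Then there are a problem $(F,\alpha)\in\mathcal H_\theta$ and points $a_j\to\alpha$, $a_j\ne\alpha$, such that*
$$\frac{\|\Phi_F(a_j)-\alpha\|}{\|a_j-\alpha\|^p}\to\infty\qquad\text{for every }p>P.$$
*If $\theta=1$, the map $F$ can be taken of class $C^2$.*
2. *For every pattern $\sigma$ and every $p<p(\sigma)$, some method with pattern $\sigma$ has order $p$ on $\mathcal H_\theta$.*

Part 1 rests on two lemmas. For a scalar or vector function $G$ on $\mathbb R^m$, put

$$\|G\|_*=\sup_u\|G'(u)\|+\sup_{u\ne v}\frac{\|G'(u)-G'(v)\|}{\|u-v\|^\theta}.$$

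For $0<\rho\le1$ we have

$$\|G((\cdot-b)/\rho)\|_*\le\rho^{-1-\theta}\|G\|_*.\tag{11}$$

Given nodes $x_1,x_2,\dots$ and their types, call an affine hyperplane $\Pi_i$ *admissible* if it contains $x_i$ and the last $m-1$ $\mathsf V$-nodes before position $i$ (all of them, if there are fewer). It exists because at most $m$ points are prescribed.

**Lemma 1.** *There is a constant $K=K(m,k,\theta)$ with the following property. Let $0\le t\le N$ and $c,\varepsilon\in(0,1)$. Let $\Pi_1,\dots,\Pi_t$ be admissible, and let $b$ satisfy $\operatorname{dist}(b,\Pi_i)\ge c\varepsilon^{p_i}$ for $i\le t$. Then there is a scalar $C^\infty$ function $G$, supported in $U(b,c)$, such that:*

- *$G(b)=1$;*
- *among $x_1,\dots,x_t$, the function $G$ vanishes at the $\mathsf V$-nodes and $G'$ vanishes at the $\mathsf J$-nodes;*
- *$\|G\|_*\le Kc^{-2}\varepsilon^{-p_{t+1}}$.*

**Proof.** Write $f=f_t$ and $g=g_t$. Note that $\|b-x_i\|\ge c\varepsilon^{p_i}$ for $i\le t$.

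*Case $g\ge f$.* Put $\rho=c\varepsilon^f$. Every $\mathsf V$-node is at distance at least $\rho$ from $b$. Divide the shell $\rho/2<\|u-b\|<\rho$ into $k+1$ open shells of equal width. One of them contains no $\mathsf J$-node.

Let $G$ be a smooth radial function that falls from 1 to 0 within this shell and is locally constant elsewhere. It has the required values and derivatives at the nodes. It can be obtained by rescaling one of $k+1$ fixed functions. By (11),

$$\|G\|_*\le K\rho^{-1-\theta}\le Kc^{-2}\varepsilon^{-(1+\theta)f}.$$

*Case $g<f$.* Put $\rho=c\varepsilon^g$. All nodes except possibly the last $m$ $\mathsf V$-nodes are at distance at least $\rho$ from $b$. The exceptional nodes lie in $\Pi_i$, where $i$ is the last $\mathsf V$-position.

Let $\ell$ be the signed distance to $\Pi_i$, with unit gradient $\nu$. Then $|\ell(b)|\ge c\varepsilon^f$. Fix a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$, and put

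$$G(u)=\chi(\xi)\frac{\ell(u)}{\ell(b)}=\chi(\xi)+\frac{\rho}{\ell(b)}\chi(\xi)\langle\nu,\xi\rangle,\qquad\xi=\frac{u-b}{\rho}.$$

This function vanishes on $\Pi_i$ and near all nonexceptional nodes. By (11), for a constant $K'$ independent of $\nu$,

$$\|G\|_*\le K'\Big(\rho^{-1-\theta}+\frac{\rho^{-\theta}}{|\ell(b)|}\Big)\le2K'c^{-2}\varepsilon^{-f-\theta g}.$$

In both cases the claim follows from (10). ∎

**Lemma 2.** *Consider a method as in part 1 of Theorem 2. Let $R,\delta>0$, and let $H:\mathbb R^m\to\mathbb R^m$ be $C^\infty$, with $H(a)=0$ and $\sup\|H'-I\|+\delta\le1/2$. There is $\gamma>0$ such that, for every $\varepsilon\in(0,1)$, some $C^\infty$ map $F$ with a zero $\alpha$ satisfies:*

- *$F=H$ outside $U(a,R)$, and $\|F-H\|_*\le\delta$;*
- *$0<\|a-\alpha\|\le\varepsilon$ and $\|\Phi_F(a)-\alpha\|\ge\gamma\varepsilon^P$;*
- *$\alpha$ is not a node of the run on $F$ started at $a$.*

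**Proof.** Define constants, independent of $\varepsilon$ and of the pattern, by

$$c_0=\tfrac12\min(1,R),\qquad c_{t+1}=\min\Big\{\frac{c_t}3,\ \frac{\delta c_t^2}{6K(N+1)}\Big\}.$$

Put $r_t=c_t\varepsilon^{p_t}$ for $t\ge1$. Then $r_{t+1}\le r_t/3$, and $r_{t+1}$ depends only on the first $t$ letters of the pattern.

Starting from $F_0=H$ and $\alpha_0=a$, we construct smooth maps $F_t$ with $F_t(\alpha_t)=0$ and $\|F_t-H\|_*\le t\delta/(N+1)$. The run on $F_t$ from $a$ will have first nodes $x_1,\dots,x_t$.

Suppose $F_t$ is constructed, with $t\le N$. Its first $t$ answers determine the next node $x_{t+1}$ and its type. If $t=N$, they determine the output, which we call $x_{N+1}$. Choose an admissible $\Pi_{t+1}$. Move $\alpha_t$ by the distance $r_{t+1}$, normally away from $\Pi_{t+1}$, and call the new point $\alpha_{t+1}$. Then $\operatorname{dist}(\alpha_{t+1},\Pi_{t+1})\ge r_{t+1}$. For $1\le i\le t$,

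$$\operatorname{dist}(\alpha_{t+1},\Pi_i)\ge r_i-\sum_{j=i+1}^{t+1}r_j\ge\frac{r_i}2\ge\frac{c_t}2\varepsilon^{p_i}.\tag{12}$$

Take $G$ from Lemma 1 with $b=\alpha_{t+1}$ and $c=c_t/2$, and set

$$F_{t+1}(u)=F_t(u)-G(u)F_t(\alpha_{t+1}).$$

Then $F_{t+1}(\alpha_{t+1})=0$. The first $t$ answers are unchanged, and hence so are $x_1,\dots,x_{t+1}$ and the types of the evaluations. Since $\|F_t'\|\le3/2$, we have $\|F_t(\alpha_{t+1})\|\le\frac32r_{t+1}$. Therefore

$$\|F_{t+1}-F_t\|_*\le\frac{6Kc_{t+1}}{c_t^2}\le\frac{\delta}{N+1},$$

which closes the induction.

Take $F=F_{N+1}$, $\alpha=\alpha_{N+1}$ and $\gamma=c_{N+1}$. For $t\ge1$,

$$\tfrac12r_1\le\|\alpha_t-a\|\le\tfrac32r_1\le\tfrac12c_0\varepsilon.$$

So $0<\|a-\alpha\|\le\varepsilon$, and all perturbations are supported in $U(a,c_0)\subset U(a,R)$. By (12), $\alpha$ is not a node. Finally, $\|\Phi_F(a)-\alpha\|\ge r_{N+1}\ge\gamma\varepsilon^P$. ∎

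**Proof of Theorem 2.**

*Part 1.* Let $H_0$ be the identity map, $a_1=0$ and $R_1=1$. At stage $j\ge1$, apply Lemma 2 to $H_{j-1}$, $a_j$, $R_j$ and $\delta=2^{-j-1}$. This gives a constant $\gamma_j$. Choose $\varepsilon_j<\min(R_j,2^{-j})$ with $\varepsilon_j^{1/j}\le\gamma_j$, and let $H_j$ and $a_{j+1}$ be the resulting map and zero.

Then choose

$$0<R_{j+1}\le\tfrac12\min\{\|a_j-a_{j+1}\|,\ \gamma_j\varepsilon_j^P\}$$

so small that $U(a_{j+1},R_{j+1})$ lies in $U(a_j,R_j)$ and contains no node of the $j$th run.

The differences $H_j-H_{j-1}$ are supported in the unit ball and are summable in $\|\cdot\|_*$. Thus $H_j$ converges in $C^1$ to a map $F$ with $\theta$-Hölder Jacobian and $\|F'-I\|\le1/2$. For $\theta=1$ the second derivatives also converge uniformly, so $F\in C^2$. The nested balls shrink to a point $\alpha$, and $F(\alpha)=0$.

Near the nodes of the $j$th run we have $F=H_j$. Hence $\Phi_F(a_j)=\Phi_{H_j}(a_j)$. Since $\|\alpha-a_{j+1}\|\le R_{j+1}$,

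$$0<\|a_j-\alpha\|\le2\varepsilon_j,\qquad\|\Phi_F(a_j)-\alpha\|\ge\tfrac12\varepsilon_j^{P+1/j}.$$

This proves part 1.

*Part 2.* Fix $0<\lambda<1/(N+1)$ and put $\kappa_t=1-t\lambda$. Let $v_1,\dots,v_m$ be the coordinate vectors, and let $v_0=-v_1-\dots-v_m$. Any $m$ of these vectors are independent.

The method keeps an estimate $\hat x_t$, starting from $\hat x_1=x$. At a $\mathsf J$-position, and at the first $\mathsf V$-position, it takes the node $x_t=\hat x_t$. At the $j$th $\mathsf V$-position, $j\ge2$, it takes the displaced node

$$x_t=\hat x_t+h_tv_{j\bmod(m+1)},\qquad h_t=\|F(x)\|^{\kappa_tp_t}.$$

After the evaluation, it puts $\hat x_{t+1}=x$ if $\min(f_t,g_t)=0$. Otherwise it puts

$$\hat x_{t+1}=u-B^{-1}F(u),$$

where $u$ is the last $\mathsf V$-node. If a Jacobian has been evaluated at a position $i$ with $p_i=g_t$, then $B$ is the latest such Jacobian. If not, $B$ is the linear part of the affine interpolant of $F$ at the last $m+1$ $\mathsf V$-nodes. The output is $\hat x_{N+1}$.

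The first $\mathsf V$-node is $x$, so $F(x)$ is available when needed. If $F(x)=0$, the method returns $x$. Otherwise $\|F(x)\|$ is comparable to $e=\|x-\alpha\|$. We prove by induction that

$$\hat x_t-\alpha=O(e^{\kappa_{t-1}p_t}).\tag{13}$$

This holds for $t=1$. Suppose it holds up to $t$. Then $x_i-\alpha=O(e^{\kappa_tp_i})$ for all $i\le t$. At a displaced node, $\hat x_i-\alpha=o(h_i)$. Thus $x_i-\alpha=h_i\tilde v_i$, where $\tilde v_i$ tends to the chosen displacement vector as $e\to0$.

If $\min(f_t,g_t)=0$, then $p_{t+1}=1$, and (13) holds for $t+1$. Otherwise we claim that

$$E:=B-F'(\alpha)=O(e^{\theta\kappa_tg_t}).\tag{14}$$

If $B$ is a Jacobian, this follows from (2). In the remaining case, all $m+1$ interpolation nodes have $p_i\ge g_t$. So their largest displacement parameter $h$ is $O(e^{\kappa_tg_t})$, and it suffices to show $E=O(h^\theta)$.

Suppose first that all $m+1$ nodes are displaced. Their displacement vectors are $v_0,\dots,v_m$ in some order. Up to a factor, the only linear relation among the $\tilde v_i$ is therefore $\sum\mu_i\tilde v_i=0$, with $\mu_i\to1$. Since $\sum\mu_i/h_i>0$, the nodes are affinely independent.

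Write the interpolant as $\xi\mapsto d+B(\xi-\alpha)$. The interpolation conditions give

$$d/h_i+E\tilde v_i=O(h^\theta).$$

Multiplying by $\mu_i$ and summing gives $d\sum\mu_i/h_i=O(h^\theta)$. All weights are positive, so $d/h_i=O(h^\theta)$ for each $i$. It follows that $E=O(h^\theta)$.

Suppose instead that $x$ is one of the interpolation nodes, as the first $\mathsf V$-node. Then $g_t=1$ and no Jacobian has been evaluated. The other $m$ nodes have $p_i=1$ and $\hat x_i=x$, and $e=o(h_i)$. So $B$ is given by difference quotients at $x$ in $m$ fixed independent directions, and again $E=O(h^\theta)$. This proves (14).

In particular, $B^{-1}$ is bounded for small $e$. Since $u-\alpha=O(e^{\kappa_tf_t})$,

$$\hat x_{t+1}-\alpha=-B^{-1}[F(u)-B(u-\alpha)]=O\big(e^{\kappa_t(f_t+\theta\min(f_t,g_t))}\big).$$

This is (13) for $t+1$. The method has order $(1-N\lambda)p(\sigma)$, and $\lambda$ can be arbitrarily small. ∎

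For $m\ge n$, only $\mathsf J$-positions contribute to $g_t$. Then $P_m(n,k)$ does not depend on $m$, and we denote it by $Q(n,k)$.

**Theorem 3.** *Let $k\ge1$.*

1. *If $k\ge n$, then $P_m(n,k)=(1+\theta)^n$ for every $m$.*
2. *If $k<n$, then $Q(n,k)$ is the maximum of $q_{k+1}$ over positive integers $b_1,\dots,b_k$ with sum $n-1$, where*
$$q_0=0,\qquad q_1=1,\qquad q_{i+1}=(1+\theta+\theta b_i)q_i-\theta(1+\theta)q_{i-1}.\tag{15}$$
3. *In every dimension, order $Q(n,k)$ on $\mathcal H_\theta$ is attained by a method with budget $(n,k)$ that uses one LU decomposition and, for fixed $n$ and $k$, $O(m^2)$ further operations.*

**Proof.**

1. The first $\mathsf V$-position has exponent 1, and afterwards $p_{t+1}\le(1+\theta)f_t$. Hence $p(\sigma)\le(1+\theta)^n$. Equality holds for $(\mathsf{VJ})^n\mathsf J^{k-n}$, because $g_t\ge f_t$ after each $\mathsf J$.

2. Let $p=\max\{1,f+\theta\min(f,g)\}$. The letters act on the state $(f,g)$ by
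$$\mathsf V:(f,g)\mapsto(p,g),\qquad\mathsf J:(f,g)\mapsto(f,p).$$
These maps are monotone, and the state never decreases along a word. So inserting a letter never lowers $p(\sigma)$. We modify an optimal word in three steps.

   First, the shortest prefix containing both letters leads to the state $(1,1)$, as does $\mathsf{VJ}$. Replace this prefix by $\mathsf{VJ}$ and append the spare letters at the end.

   Second, after any $\mathsf J$ we have $g\ge f$ and $p=(1+\theta)f$. The continuation $\mathsf{JV}$ leads to $(p,p)$, whereas $\mathsf{VJ}$ leads to a state at least as large. We may thus replace $\mathsf{JJV}$ by $\mathsf{JVJ}$ until adjacent $\mathsf J$'s occur only at the end. Only the first $\mathsf J$ of that final block affects $p(\sigma)$. Since $k<n$, the others can be moved to distinct gaps between adjacent $\mathsf V$'s.

   Third, if the word still ends in $\mathsf J$, it has the form $\sigma'\mathsf V(\mathsf{VJ})^j$, again because $k<n$. Let $(f,g)$ be the state after $\sigma'\mathsf V$, so that $d=f-g\ge0$. The suffix $(\mathsf{VJ})^j$ gives the final exponent
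$$(1+\theta)^{j+1}f-\theta(1+\theta)^jd.$$
Each pair $\mathsf{JV}$ maps $(f,d)$ to $((1+\theta)f,\theta d)$. So the suffix $(\mathsf{JV})^j$ gives $(1+\theta)^{j+1}f-\theta^{j+1}d$, which is at least as large.

   Hence some optimal word is $\mathsf{VJV}^{b_1}\mathsf{JV}^{b_2}\cdots\mathsf{JV}^{b_k}$ with all $b_i\ge1$. For such a word, let $q_i$ be the exponent at the $i$th $\mathsf J$, and let $q_{k+1}=p(\sigma)$. By induction, the state after the $i$th $\mathsf J$ is $(q_i-\theta q_{i-1},q_i)$. The next exponent is $(1+\theta)(q_i-\theta q_{i-1})$, and each of the following $b_i$ letters $\mathsf V$ adds $\theta q_i$. This is (15).

3. Take an optimal word beginning with $\mathsf{VJ}$, with its exponents computed as for $m\ge n$. Put $x_1=x_2=x$ and $A=F'(x)$. For $2\le t\le N$, let $u$ be the last $\mathsf V$-node and $B$ the last Jacobian. Set
$$x_{t+1}=u-WF(u),\qquad W=\sum_{i=0}^{s-1}T^iA^{-1},\qquad T=I-A^{-1}B,$$
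where $s=\lceil\min(f_t,g_t)\rceil$. The output is $x_{N+1}$. As in (7),
$$x_{t+1}-\alpha=T^s(u-\alpha)-W[F(u)-B(u-\alpha)].$$
If $x_i-\alpha=O(e^{p_i})$ for $i\le t$, then $T=O(e^\theta)$, and (6) gives $x_{t+1}-\alpha=O(e^{p_{t+1}})$. Induction gives order $Q(n,k)$. Applying $W$ to a vector takes $s$ solves with $A$ and $s-1$ multiplications by $B$. ∎

In particular, $Q(n,1)=1+n\theta$ and $Q(n,n-1)=(1+\theta)^n-\theta^n$ for $n\ge2$. For $\theta=1$ and $n\ge3$,

$$Q(n,2)=\max_{b_1+b_2=n-1}(b_1+2)(b_2+2)-2=\Big\lfloor\frac{(n+3)^2}4\Big\rfloor-2.$$

We now return to the budget of M6.

**Theorem 4.** *For every $m\ge1$, we have $P_m(3,2)=1+3\theta+3\theta^2$. Thus M7 has maximal order on $\mathcal H_\theta$ among the methods with budget $(3,2)$. If such a method evaluates $F(x)$ and $F'(x)$, and determines its second Jacobian node from $x$ and these data alone, its order on $\mathcal H_\theta$ is at most $1+3\theta+2\theta^2$.*

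**Proof.** We count the $\mathsf J$'s that precede the second $\mathsf V$.

- If there are none, the second $\mathsf V$ has exponent 1, so $p(\sigma)\le(1+\theta)^2$.
- If there are two, then $g_5\le1+\theta$ and $f_5\le(1+\theta)^2$. Hence $p(\sigma)\le(1+\theta)(1+2\theta)=1+3\theta+2\theta^2$.
- If there is one, the word begins with $\mathsf{VJV}$ or $\mathsf{JVV}$, and $(p_1,\dots,p_4)=(1,1,1+\theta,1+2\theta)$. The ending $\mathsf{VJ}$ gives $(1+\theta)(1+2\theta)$. The ending $\mathsf{JV}$ gives $f_5=(1+\theta)^2$ and $g_5=1+2\theta$, so $p(\sigma)=1+3\theta+3\theta^2$.

This determines $P_m(3,2)$, and Theorems 1 and 2 show that M7 is optimal. In the last assertion, the evaluations can be arranged in the pattern $\mathsf{VJJVV}$. Part 1 of Theorem 2 then applies with the bound of the second case. ∎

The last assertion covers M6 and the eighth-order Jarratt-type scheme of Section 1. No choice of weights or of later nodes can raise their order on $\mathcal H_1$ above six.

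## 4. Computational Efficiency

We take $\theta=1$ and use the cost model of [6]. A method of order $\rho$ and cost $C$ has efficiency index $CEI=\rho^{1/C}$. A scalar evaluation costs $\mu>0$ multiplications, and an LU decomposition costs $(m^3-m)/3$. A solve or a matrix-vector multiplication costs $m^2$. The costs in Table 1 come from [6] and from (9).

**Table 1.** Cost per iteration.

| Method | Order | Cost |
|---|---|---|
| M6 | 6 | $C_6=m(2m+3)\mu+(m^3-m)/3+7m^2+2m$ |
| M7 | 7 | $C_7=m(2m+3)\mu+(m^3-m)/3+9m^2$ |

**Theorem 5.** *We have $CEI_7>CEI_6$ for all $\mu>0$ when $m\ge50$, and for all $m\ge1$ when $\mu\ge5$.*

**Proof.** Since $7^{12}>6^{13}$, it suffices that $C_7\le\frac{13}{12}C_6$. As $C_7-C_6=2m^2-2m$, this is equivalent to

$$m^2-51m+77+3(2m+3)\mu\ge0.$$

For $m\ge50$, already $m^2-51m+77>0$. For $\mu\ge5$, the left side is at least $m^2-21m+122$, which has negative discriminant. ∎

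## 5. Examples

The following examples are worked out analytically.

**Example 1.** Let $F(x)=x+x^2$ and $\alpha=0$. As $x\to0$, (4) and (7) give $y\sim x^2$, $z\sim2x^3$, $T\sim2x$, $w\sim3x^4$ and $x^+\sim36x^7$. The error equation of [6] gives $x^+\sim30x^6$ for M6. So the gain over M6 occurs for polynomials too.

**Example 2.** Let

$$F(x)=Mx+(x_1|x_1|,\dots,x_m|x_m|)^T-b,$$

where $M$ is symmetric with smallest eigenvalue $\lambda>0$. This map is the gradient of a strongly convex function, so it has a unique zero $\alpha$. Its Jacobian $M+2\operatorname{diag}(|x_i|)$ satisfies (2) in the Euclidean norm with $\theta=1$ and $L=2/\lambda$.

If a component of $\alpha$ vanishes, then $F''(\alpha)$ does not exist, and the theorem of [6] does not apply. Theorem 1 still gives order seven from every starting point within $\lambda/8$ of $\alpha$.

**Example 3.** Table 2 lists values of $Q(n,k)$ for $\theta=1$. For comparison, composing at most $k$ Traub–Shamanskii cycles with $n_1,n_2,\dots$ function values gives order $\prod(n_i+1)$. The best such product appears in parentheses.

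**Table 2.** Maximal order on $\mathcal H_1$ for $m\ge n$.

| | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n=7$ |
|---|---|---|---|---|---|
| $k=1$ | 4 (4) | 5 (5) | 6 (6) | 7 (7) | 8 (8) |
| $k=2$ | 7 (6) | 10 (9) | 14 (12) | 18 (16) | 23 (20) |
| $k=3$ | 8 (8) | 15 (12) | 24 (18) | 34 (27) | 48 (36) |
| $k=4$ | 8 (8) | 16 (16) | 31 (24) | 52 (36) | 82 (54) |

In small dimensions the supremum can be larger. For $m=1$, the word $\mathsf{VJVV}$ has exponents $1,1,2,3,5$, whereas $Q(3,1)=4$.

## 6. Conclusions

Three function values, two Jacobians and one LU decomposition suffice for order seven under the Lipschitz hypothesis of Newton's method. Among deterministic methods without memory, seven is the largest order that these evaluations can guarantee under that hypothesis, in every dimension.

Recursion (10) gives the corresponding supremum for every budget, dimension and Hölder exponent. For $k\ge1$, it is attained with one LU decomposition whenever $P_m(n,k)=Q(n,k)$, and in particular when $m\ge n$. In the remaining cases we have shown that every smaller order is attained. The upper bounds concern the classes $\mathcal H_\theta$; on classes of smoother maps, higher orders are possible.

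## References

1. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
2. Keller, H.B. Newton's method under mild differentiability conditions. *J. Comput. Syst. Sci.* **1970**, *4*, 15–28.
3. Traub, J.F. *Iterative Methods for the Solution of Equations*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1964.
4. Shamanskii, V.E. A modification of Newton's method. *Ukr. Math. J.* **1967**, *19*, 118–122.
5. Cordero, A.; Martínez, E.; Torregrosa, J.R. Iterative methods of order four and five for systems of nonlinear equations. *J. Comput. Appl. Math.* **2009**, *231*, 541–551.
6. Wang, X.; Li, Y. An efficient sixth-order Newton-type method for solving nonlinear systems. *Algorithms* **2017**, *10*, 45.
7. Montazeri, H.; Soleymani, F.; Shateyi, S.; Motsa, S.S. On a new method for computing the numerical solution of systems of nonlinear equations. *J. Appl. Math.* **2012**, *2012*, 751975.
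8. Sharma, J.R.; Kumar, D. On a class of efficient higher order Newton-like methods. *Math. Model. Anal.* **2019**, *24*, 105–126.
9. Argyros, I.K.; George, S. Local comparison of two sixth order solvers in Banach space under weak conditions. *Adv. Theory Nonlinear Anal. Appl.* **2019**, *3*, 220–230.
10. Argyros, I.K.; John, J.A.; Jayaraman, J. On the semi-local convergence of a sixth order method in Banach space. *J. Numer. Anal. Approx. Theory* **2022**, *51*, 144–154.
11. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. *arXiv* **2026**, arXiv:2610.40660.
12. Kung, H.T.; Traub, J.F. Optimal order of one-point and multipoint iteration. *J. ACM* **1974**, *21*, 643–651.
13. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. *arXiv* **2026**, arXiv:2611.08801.
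14. King, R.F. Tangent methods for nonlinear equations. *Numer. Math.* **1972**, *18*, 298–304.
15. Werner, W. Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. *Numer. Math.* **1979**, *32*, 333–342.
16. Brent, R.; Winograd, S.; Wolfe, P. Optimal iterative processes for root-finding. *Numer. Math.* **1973**, *20*, 327–341.
17. Woźniakowski, H. Generalized information and maximal order of iteration for operator equations. *SIAM J. Numer. Anal.* **1975**, *12*, 121–135.
18. Jang, U.; Ryu, E.K. Higher-order derivatives do not accelerate the computation of fixed points. *arXiv* **2026**, arXiv:2607.05947.
19. Wolfe, P. The secant method for simultaneous nonlinear equations. *Commun. ACM* **1959**, *2*, 12–13.
20. Brent, R.P. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* **1973**, *10*, 327–344.
21. Jankowska, J. Theory of multivariate secant methods. *SIAM J. Numer. Anal.* **1979**, *16*, 547–562.
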